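# Predtron Without Ties: A Classification of Kernel Perceptron Bounds for Finite Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predtron framework gives perceptron bounds for a general loss matrix and a general vector representation of predictions. When several predictions are correct, its margin condition requires their scores to tie. We require only that *some* correct prediction beat every incorrect one by $\gamma$. For every fixed finite prediction problem, we determine the best mistake bound that the perceptron argument gives with any Hilbert space feature map, convex surrogate and prediction rule. Unless one prediction is always correct, the bound is
$$\exp\big(\Theta(\log^{1+1/j}(1/\gamma))\big),\qquad j\in\{1,2,\dots,\infty\}.$$
The number $j$ is computed by a finite game on a hyperplane arrangement, and every value occurs. One parameter-free kernel algorithm attains the rate for all problems. The lower bounds concern convex Hilbert space methods, and the constants depend on the problem.

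## 1 Introduction

Many prediction problems have more than one correct answer. Equally relevant documents can be ranked in any order, and a coarse label can be explained by several latent classes. Jain, Natarajan and Tewari [1] treat such problems in one framework and prove an $O(1/\gamma^2)$ loss bound for a generalized perceptron, Predtron. However, their comparator must give all correct answers exactly the same score. Without these ties, the set of good score vectors need not be convex, and the analysis stops working.

One can try to restore convexity by changing the representation, the surrogate or the kernel. This is known to be possible at quasi-polynomial cost for intersections of a fixed number of halfspaces [2, 3]. We ask what it costs for an arbitrary loss and representation, and answer the question up to a constant in the exponent.

- Every problem has a computable *depth* $j$ that determines the optimal bound (Theorem 1). A polynomial bound exists exactly when $j=\infty$.
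- Every depth occurs, already with two labels (Theorem 2). Between polynomial and $\exp(\log^2(1/\gamma))$ there are thus infinitely many rates, with exponents $3/2,4/3,5/4,\dots$, and no others.
- One algorithm is optimal throughout. It does not need to know the margin, the depth or the representation.

**Related work.** Rational approximation of the sign function [4, 5] underlies the quasi-polynomial bounds in [2, 3]. Our kernel comes from [6] and is also used in [3]. Minsky and Papert [7] showed that a conjunction of two majorities has unbounded threshold degree, and Sherstov [8] proved the tight logarithmic bound. These results concern the case $j=1$. Our passage from degree to norm adapts the pattern matrix method [9].

Exact separation of two semialgebraic sets by a polynomial was characterized by Bröcker [10]. Acquistapace, Andradas and Broglia [11] gave a decidable criterion, which recursively chooses a parity for the order of vanishing along each wall. Our game builds on that idea. We extend it to families of regions and show that the *length* of the game determines the cost at positive margin. To our knowledge, both the classification and the intermediate rates are new.

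Algorithms outside our model are known for intersections of halfspaces without a margin [12, 13]. Our lower bounds do not apply to arbitrary efficient learners.

## 2 Framework and Main Result

### 2.1 Prediction problems and margin

A problem has predictions $\sigma\in[k]$, labels $y\in[\ell]$, a loss $\mathbf L(\sigma,y)\ge0$, and vectors $\mathrm{rep}(\sigma)\in\mathbb R^d$ of norm at most one. Put $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ and
$$\mathrm{mar}(t,y)=\max_{\sigma\in\Sigma_y}\langle \mathrm{rep}(\sigma),t\rangle-\max_{\sigma\notin\Sigma_y}\langle \mathrm{rep}(\sigma),t\rangle,\qquad C_y=\{t:\mathrm{mar}(t,y)>0\}.$$
Inputs lie in the unit ball of $\mathbb R^p$. A sequence $(X_\tau,y_\tau)$ is *$\gamma$-separable* if some $W$ with $\|W\|_F\le1$ has $\mathrm{mar}(WX_\tau,y_\tau)\ge\gamma$ for all $\tau$. A *mistake* is a round with positive loss.

We assume $\Sigma_y\ne[k]$ and $C_y\neq\emptyset$, since other labels cause no mistakes or never occur. A set $Y$ of labels is a *conflict* if $\bigcap_{y\in Y}\Sigma_y=\emptyset$. This implies $\bigcap_{y\in Y}C_y=\emptyset$. We assume that a conflict exists, since otherwise one prediction is always correct.

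The problem is fixed throughout. Constants $c,C>0$ and implied constants may depend on it, but not on $p$ or $\gamma$.

### 2.2 Perceptron schemes

The analysis in [1] uses a convex surrogate that is large on mistakes, has bounded gradients, and vanishes at the comparator. We allow any construction with these properties.

A *scheme of norm $B$*, for given $p$ and $\gamma$, consists of a Hilbert space $H$, a rule $h(w,x)\in[k]$, and convex 1-Lipschitz functions $f_{x,y}:H\to[0,\infty)$ such that:

1. If $h(w,x)\notin\Sigma_y$, then $f_{x,y}(w)\ge1$.
2. For every $W$ with $\|W\|_F\le1$ there is $w_W$ with $\|w_W\|\le B$ such that $f_{x,y}(w_W)=0$ whenever $\mathrm{mar}(Wx,y)\ge\gamma$.

Start at $w=0$ and subtract a subgradient after each mistake. On a $\gamma$-separable sequence, each update lowers $\|w-w_W\|^2$ by at least one. Hence there are at most $B^2$ mistakes.

Let $B(\gamma)$ be the supremum over $p$ of the infimum of the norms of schemes. The dependence of $f_{x,y}$ on $x$ is unrestricted, so all kernels and joint feature maps are included.

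### 2.3 Depth

Let $\mathcal A$ be the set of nonzero linear forms $t\mapsto\frac12\langle\mathrm{rep}(\sigma)-\mathrm{rep}(\sigma'),t\rangle$. Their kernels cut $\mathbb R^d$ into open *chambers*. Each chamber is inside $C_y$ or disjoint from it. A *flat* is an intersection of one or more kernels.

Let $\mathcal F$ be a chain of flats $F_1\subsetneq\dots\subsetneq F_b$, possibly empty. Set $F_0=\{0\}$ and $F_{b+1}=\mathbb R^d$, and write $t=\sum_i t_{(i)}$ with $t_{(i)}\in F_i\cap F_{i-1}^\perp$. For $a\in\mathcal A$ define
$$a^{\mathcal F}(t)=a(t_{(i)}),\qquad i\text{ the least index with }a|_{F_i}\ne0.$$
If none of these numbers is zero, they give the signs of a chamber $c_{\mathcal F}(t)$. It is the chamber containing $t_{(1)}+\epsilon t_{(2)}+\epsilon^2t_{(3)}+\cdots$ for small $\epsilon>0$. We call these chambers the *cells* of $\mathcal F$.

The reflection in a flat $F$ fixes $F$ and negates $F^\perp$. The reflections in the flats of $\mathcal F$ generate a group $\Gamma_{\mathcal F}\cong\{\pm1\}^b$. It acts on cells: reflection in $F$ changes the signs of exactly the forms that vanish on $F$.

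Fix a conflict $Y$. A *position* consists of a chain $\mathcal F$, homomorphisms $\chi_y:\Gamma_{\mathcal F}\to\{\pm1\}$ for $y\in Y$, and a nonempty set $Z\subseteq Y$ whose members all have the same $\chi_y$. An *extension* to a chain $\mathcal G\supseteq\mathcal F$ is a position $(\mathcal G,\chi',Z')$ in which each $\chi'_y$ extends $\chi_y$ and $Z'\subseteq Z$.

A position *passes* at a cell $c$ if there are real numbers $(v_y)_{y\in Y}$ with
$$\sum_{y\in Z}v_y=0,\qquad \chi_y(\rho)v_y>0\ \text{ whenever }\rho\in\Gamma_{\mathcal F}\text{ and }\rho c\subseteq C_y. \tag{1}$$
A position is

- *0-safe* if it passes at every cell;
- *1-safe* if, for every chain $\mathcal G\supseteq\mathcal F$ and every cell $c$ of $\mathcal G$, some extension to $\mathcal G$ passes at $c$;
- *$e$-safe*, for $e\ge2$, if for every chain $\mathcal G\supseteq\mathcal F$ some extension to $\mathcal G$ is $(e-2)$-safe.

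This is a game. One player names flats and finally a cell. The other must commit to the parities with which separating polynomials vanish along those flats.

The *start* has the empty chain and $Z=Y$. It is 0-safe because $\bigcap_YC_y=\emptyset$. The *depth* of $Y$ is the least $e$ for which the start is not $e$-safe, or $\infty$ if there is none. The depth of the problem is the least depth of a conflict.

### 2.4 The algorithm and its bound

Let $\Phi(x)=(2^{-(i+1)/2}x^{\otimes i})_{i\ge0}$. Its kernel is $1/(2-\langle x,x'\rangle)$, and $\|\Phi(x)\|\le1$.

---

**Algorithm 1** Conflict Perceptron

1. Set $w_{Y,y}=0$ for every conflict $Y$ and every $y\in Y$.
2. For $\tau=1,2,\dots$:
   - Receive $X_\tau$. Call $y$ *plausible* if $\langle w_{Y,y},\Phi(X_\tau)\rangle>0$ for all conflicts $Y\ni y$.
   - Predict some $\sigma_\tau$ that lies in $\Sigma_y$ for every plausible $y$. Receive $y_\tau$.
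   - On a mistake, choose $Y\ni y_\tau$ minimizing $\langle w_{Y,y_\tau},\Phi(X_\tau)\rangle$. For each $y\in Y$, add $(\mathbb 1[y=y_\tau]-1/|Y|)\Phi(X_\tau)$ to $w_{Y,y}$.

---

The updates preserve $\sum_{y\in Y}w_{Y,y}=0$. So the plausible labels never form a conflict, and $\sigma_\tau$ exists. For a fixed problem, a round in kernel form takes time polynomial in $p$ and the number of past mistakes.

**Theorem 1.** *The depth $j$ of a problem lies in $\{1,\dots,2d\}\cup\{\infty\}$. With $1/\infty=0$,*
$$\log B(\gamma)=\Theta\big(\log^{1+1/j}(1/\gamma)\big)\qquad(\gamma\to0).$$
*Algorithm 1 makes at most $\exp(O(\log^{1+1/j}(1/\gamma)))$ mistakes on every $\gamma$-separable sequence. The lower bound on $B(\gamma)$ holds already for $p=d\lceil\gamma^{-3}\rceil$.*

The depth can therefore be computed by checking safety for $e\le 2d$.

**Theorem 2.** *For every integer $j\ge1$, some problem with two labels has depth $j$.*

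## 3 Multilabel Learning, Latent Classes and Ranking

In several standard settings the game has a simple solution. Proofs are in Appendix C.

**Corollary 3 (multilabel).** *Let the predictions be $\sigma\in\{\pm1\}^m$, with $\mathrm{rep}(\sigma)=\sigma/\sqrt m$ and any loss. Suppose every conflict contains labels $y,y'$ for which some parity $\prod_{i\in S}\sigma_i$ equals $1$ on $\Sigma_y$ and $-1$ on $\Sigma_{y'}$. Then the depth is $\infty$. Otherwise it is $1$.*

**Corollary 4 (latent classes).** *Suppose the vectors $\mathrm{rep}(\sigma)$ are distinct and there are two labels whose sets $\Sigma_y$ partition $[k]$. The depth is $\infty$ if the label of a chamber is the sign of a product of linear forms. Otherwise it is $1$.*

**Corollary 5 (ranking).** *Let the predictions be rankings of $m\ge3$ items, with $\mathrm{rep}(\sigma)_i\propto f(\sigma(i))$ for a strictly decreasing $f$.*

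1. *If the loss vanishes exactly when the ranking respects the relevance grades, as for NDCG, the depth is $\infty$.*
2. *If the labels are rankings up to reversal, or are rankings up to cyclic rotation, the depth is $\infty$.*
3. *If the labels are arbitrary sets of relevant items and the loss is one minus precision at one, the depth is $1$.*

## 4 Conclusion

Once ties are dropped, the best kernel perceptron bound for a finite prediction problem is determined by its depth. Two questions remain open here: how the constants grow with the size of the problem, and whether efficient learners outside our model can do better at finite depth.

## A Proof of Theorem 1

Fix a conflict $Y$. Let $T_M=\{t:\|t\|\le1,\ |a(t)|\ge \exp(-M)\text{ for all }a\in\mathcal A\}$. For large $M$, each $C_y\cap T_M$ is compact and nonempty.

A *certificate at scale $M$* is a family of polynomials $(p_y)_{y\in Y}$ with $\sum_yp_y=0$ and $p_y>0$ on $C_y\cap T_M$. The main work is to show that the least degree of a certificate is $\Theta(M^{1/j})$, where $j$ is the depth of $Y$.

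### A.1 Preliminary lemmas

Let $\|p\|$ be the maximum of $|p|$ on the complex unit ball. We use the following standard consequence of the Remez inequality [14].

**(R)** For a fixed real ball $U$ and a fixed number of polynomials $p_i$ of degree at most $D$, some $z\in U$ has $|p_i(z)|\ge C^{-D}\|p_i\|$ for all $i$.

**Lemma 6.** *There is no certificate of degree at most $D$ at scale $M$ if and only if there are probability measures $\mu_y$ on $C_y\cap T_M$, $y\in Y$, with equal moments up to degree $D$.*

*Proof.* Such measures give $\sum_y\mathbb E_{\mu_y}p_y=0$, which excludes a certificate. If they do not exist, the product of the compact convex sets of attainable moment vectors misses the diagonal subspace. Separation gives polynomials with $\sum_yp_y=0$ and $\sum_y\min_{C_y\cap T_M}p_y>0$. Adding constants that sum to zero makes each minimum positive. □

The next lemma finds a scale at which one term of a polynomial dominates.

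**Lemma 7.** *Let $|I|\le d$ and $D,\Lambda\ge1$. For each $y$ in a fixed finite set, let $(b_{y,\alpha})$, $\alpha\in\{0,\dots,D\}^I$, be nonnegative and not all zero. There is $u\in[\Lambda,CD\Lambda]^I$ such that, for every $y$, one term carries a share of at least $1-4d\exp(-\Lambda)$ of $\sum_\alpha b_{y,\alpha}\exp(-\langle\alpha,u\rangle)$.*

*Proof.* Draw $u$ uniformly. Fix $y$, a coordinate $F\in I$, and the other coordinates of $u$. Grouping by $\alpha_F=n$ gives terms $\omega_n=b_n\exp(-nu_F)$. The maximizing index $n_0$ changes at most $D$ times as $u_F$ varies.

If $u_F$ is farther than $\Lambda$ from every change, then $n_0$ also maximizes at $u_F\pm\Lambda$. Hence $\omega_n\le\exp(-\Lambda|n-n_0|)\omega_{n_0}$, and the other groups have total share at most $4\exp(-\Lambda)$. This fails with probability $O(1/C)$. For large $C$, some $u$ works for all $y$ and $F$. The maximizing indices together specify the required term. □

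We also need a rational substitute for the sign function whose accuracy can be traded for range. For $q>1$ and an integer $N\ge1$, put
$$Q(r)=\sum_{|n|\le2N,\ n\text{ even}}q^{-n^2}r^n\ \ge1,\qquad S(r)=\frac1{Q(r)}\sum_{|n|<2N,\ n\text{ odd}}q^{-n^2}r^n.$$

**Lemma 8.** *For $r\ne0$, $S(r)$ has the sign of $r$ and $|S(r)|\le q$. If $|\log|r||\le N\log q$, then $|S(r)|\ge(1-2q^{-2N^2})/q$.*

*Proof.* The numbers $b_n=q^{-n^2}|r|^n$ satisfy $b_n=q\sqrt{b_{n-1}b_{n+1}}\le\frac q2(b_{n-1}+b_{n+1})$. Summing over odd $n$ gives the upper bound. For the lower bound, sum over even $n$ with $|n|<2N$ and use $b_{\pm2N}\le q^{-2N^2}\le q^{-2N^2}Q(r)$. □

With $q$ near 1, $S$ is an accurate sign function. With $q$ large, it is crude but works on a much longer range. This tradeoff produces the intermediate rates.

### A.2 Certificates of low degree imply safety

Call a position *$(D,M,\eta)$-realized* if there are real polynomials $p_y$ of degree at most $D$, and numbers $\lambda_y\in[0,1]$ for $y\in Z$ with maximum 1, such that:

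- $\|p_y\|=1$ and $p_y\circ\rho=\chi_y(\rho)p_y$ for $\rho\in\Gamma_{\mathcal F}$;
- $p_y(t)\ge-\eta$ whenever $\|t\|\le1$, all $|a^{\mathcal F}(t)|\ge\exp(-M)$, and $c_{\mathcal F}(t)\subseteq C_y$;
- $\|\sum_{y\in Z}\lambda_yp_y\|\le\eta$.

After normalizing each polynomial, a certificate realizes the start with $\eta=0$.

**Lemma 9.** *For every $e\ge0$ there is $A_e$ with the following property. If $D\ge1$ and a position is $(D,\,A_eD^e,\,\exp(-A_eD^{e+1}))$-realized, then it is $e$-safe.*

*Proof.* To verify (1), it suffices to find numbers $v_y$ that satisfy its inequalities and take both signs on $Z$. Positive rescaling then makes their sum over $Z$ zero.

*Case $e=0$.* Given a cell $c$, fix a closed ball inside the unit ball on which $c_{\mathcal F}=c$. By (R), it contains $z$ with $|p_y(z)|\ge C^{-D}>\eta$ for all $y$. If $\rho c\subseteq C_y$, then $\chi_y(\rho)p_y(z)=p_y(\rho z)\ge-\eta$, so this number is positive. Also $|\sum_Z\lambda_yp_y(z)|\le\eta$, and one summand has size at least $C^{-D}$. Thus $v_y=p_y(z)$ takes both signs on $Z$.

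For the other cases, fix $\mathcal G\supseteq\mathcal F$ and put $I=\mathcal G\setminus\mathcal F$. Let $\Delta_u$ be the product, over $F\in I$, of the maps that fix $F$ and multiply $F^\perp$ by $\exp(-u_F)$. Expand
$$p_y(\Delta_ut)=\sum_\alpha\exp(-\langle\alpha,u\rangle)\,p_{y,\alpha}(t),$$
where $p_{y,\alpha}$ is homogeneous of degree $\alpha_F$ in the directions $F^\perp$. Taking such a component does not increase the norm, since it is an average over unitary rotations. Each nonzero component transforms under $\Gamma_{\mathcal G}$ by an extension of $\chi_y$, with value $(-1)^{\alpha_F}$ on the reflection in $F\in I$.

If all $u_F\ge\Lambda$ and $\|t\|\le1$, the definitions give
$$a^{\mathcal F}(\Delta_ut)=\exp\Big(-\sum_{F\in I:\ a|_F=0}u_F\Big)\big(a^{\mathcal G}(t)+O(\exp(-\Lambda))\big). \tag{2}$$

*Case $e=1$.* Given a cell $c$ of $\mathcal G$, choose $z$ as above, now with $c_{\mathcal G}(z)=c$. Apply Lemma 7 to the weights $|p_{y,\alpha}(z)|$, with $\Lambda$ a large constant. Let $\alpha_y$ be the dominant index and $\chi'_y$ the corresponding extension. Put
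$$v_y=\exp(-\langle\alpha_y,u\rangle)\,p_{y,\alpha_y}(z).$$
Since $u_F=O(D)$, we have $|v_y|\ge\exp(-O(D^2))$. This is much larger than $\eta$ if $A_1$ is large.

By (2), the point $\Delta_u\rho z$ has $\mathcal F$-cell $\rho c$, and all its forms $a^{\mathcal F}$ have size at least $\exp(-O(D))$. The value of $p_y$ there is within $|v_y|/2$ of $\chi_y'(\rho)v_y$. This proves the inequalities in (1).

Let $y_0\in Z$ maximize $\lambda_y|v_y|$, and put $Z'=\{y\in Z:\alpha_y=\alpha_{y_0}\}$. Take the $\alpha_{y_0}$-component of $\sum_Z\lambda_yp_y$ and evaluate it at $\Delta_uz$. This gives
$$\Big|\sum_{y\in Z'}\lambda_yv_y\Big|\le\eta+C\exp(-\Lambda)\lambda_{y_0}|v_{y_0}|<\lambda_{y_0}|v_{y_0}|.$$
So both signs occur on $Z'$, and $(\mathcal G,\chi',Z')$ passes at $c$.

*Case $e\ge2$.* Apply Lemma 7 to the weights $\|p_{y,\alpha}\|$, with $\Lambda=A'D^{e-1}$. For the dominant indices put
$$p'_y=\frac{p_{y,\alpha_y}}{\|p_{y,\alpha_y}\|},\qquad b_y=\exp(-\langle\alpha_y,u\rangle)\|p_{y,\alpha_y}\|\ge\exp(-CA'D^{e+1}).$$
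Then $\|b_y^{-1}p_y\circ\Delta_u-p'_y\|\le C\exp(-\Lambda)$. Let $y_0\in Z$ maximize $\lambda_yb_y$, define $Z'$ as before, and put $\lambda'_y=\lambda_yb_y/(\lambda_{y_0}b_{y_0})$. Taking the $\alpha_{y_0}$-component of the relation gives
$$\Big\|\sum_{Z'}\lambda'_yp'_y\Big\|\le\eta':=C\exp(-\Lambda)+\eta\exp(CA'D^{e+1}).$$

Suppose $\|t\|\le1$ and all $|a^{\mathcal G}(t)|\ge\exp(-A_{e-2}D^{e-2})$. For large $A'$, (2) shows that $c_{\mathcal F}(\Delta_ut)=c_{\mathcal G}(t)$ and that all $|a^{\mathcal F}(\Delta_ut)|\ge\exp(-CA'D^e)$. If $A_e\ge CA'$, it follows that $p'_y(t)\ge-\eta'$ when $c_{\mathcal G}(t)\subseteq C_y$.

Choose $A'$ and then $A_e$ so large that $\eta'\le\exp(-A_{e-2}D^{e-1})$. By induction, the extension is $(e-2)$-safe. □

### A.3 Safety implies certificates of low degree

In this section, points $t$ lie in the unit ball and on no kernel, unless stated otherwise. We adjoin the constant $1$ to the forms. It vanishes on no flat.

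Two forms are in the same *block* of $\mathcal F$ if they vanish on the same flats of $\mathcal F$. A *ratio* of $\mathcal F$ is a quotient of two forms in one block. Define
$$s_{\mathcal F}(t)=\max_{\text{ratios }r}\log|r(t)|,\qquad g_F(t)=\min\{|a(t)/a'(t)|:\ a|_F\ne0,\ a'|_F=0\}.$$
We call the pairs $(a,a')$ in the minimum *$F$-pairs*. Say that $t$ is *near* $\mathcal F$ if $g_F(t)\ge\kappa$ for all $F\in\mathcal F$, where $\kappa$ is a sufficiently large constant.

**Lemma 10.**

*(a) If $t$ is near $\mathcal F$, its chamber is a cell of $\mathcal F$. Two cells are in the same orbit exactly when every ratio has the same sign on both.*

*(b) If $t$ is near $\mathcal F$ and $h\ge\kappa$, adding all flats with $g_F(t)\ge h$ gives a chain $\mathcal G$ with $s_{\mathcal G}(t)\le|\mathcal A|\log h$.*

*(c) If $\mathcal G\supseteq\mathcal F$ and $F\in\mathcal G\setminus\mathcal F$, some ratio of $\mathcal F$ changes sign on cells under the reflection in $F$, and under the reflection in no other flat of $\mathcal G$.*

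*Proof.* (a) The component of $t$ in $F^\perp$ has norm at most $C\max_{a'|_F=0}|a'(t)|$. Thus $|a(t)-a^{\mathcal F}(t)|\le C|a(t)|/\kappa$, and the signs agree. The group acts by arbitrary sign changes of whole blocks, other than the block of $1$. This proves the second claim.

(b) Sort the forms by $|a(t)|$. Flats with $g_F(t)>1$ correspond to cuts in this order, so they form a chain. Conversely, consider a jump by a factor of at least $\kappa$. No form above the jump lies in the span of those below it. Hence the forms below it are exactly those that vanish on some flat. All jumps inside a block of $\mathcal G$ are therefore smaller than $h$.

(c) Take a quotient of forms from the two blocks of $\mathcal G$ on either side of $F$. □

Attach to each position Laurent monomials $m_y$ in the forms, equal for $y\in Z$, such that $\operatorname{sign}m_y(\rho c)=\chi_y(\rho)\operatorname{sign}m_y(c)$. At the start, take $m_y=1$. By part (c), the monomials of an extension can be taken to be $m'_y=m_y\cdot(\text{at most $d$ ratios of }\mathcal F)$.

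A family of functions $(R_y)$ is *balanced* if $\sum_ZR_y=0$. It is *$b$-correct at $t$* if $\operatorname{sign}(m_y(t))R_y(t)\ge b$ for every $y$ with $t\in C_y$.

We will repeatedly *rebalance* from $Z'$ to $Z\supseteq Z'$. Multiply the functions indexed by $Z\setminus Z'$ by $\delta>0$, and subtract their sum from one function indexed by $Z'$. Suppose the family was bounded by $U$ and $b$-correct, and that $\delta\le\min\{1/2,\,b/(2\ell U)\}$. The result is then balanced on $Z$, bounded by $O(U)$, and $\delta b$-correct.

Rebalancing the constants in (1) shows that 1-safety implies 0-safety. Clearly 2-safety implies 1-safety. By induction, $e$-safety implies $(e-1)$-safety for all $e\ge1$.

**Lemma 11.** *If a position is $e$-safe, then for all large integers $K$ there is a balanced family of rational functions $(R_y)$ such that:*

*(i) $|R_y|\le\exp(O(K^e))$ at all points;*

*(ii) the family is $\exp(-O(K^e))$-correct at each $t$ near $\mathcal F$ with $s_{\mathcal F}(t)\le K^{e+1}$;*

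*(iii) each $R_y$ is a quotient of Laurent polynomials in the forms, with exponents $O(K)$, absolute coefficient sums $\exp(O(K^{e+1}))$, and denominator at least 1.*

*Proof.* Property (iii) holds for each function introduced below and is preserved by boundedly many sums and products. We check (i) and (ii).

*Case $e=0$.* For each orbit $o$, choose a cell $c\in o$ and numbers as in (1). Put $v_{o,y}=v_y\operatorname{sign}m_y(c)$. These constants are balanced and are correct throughout $o$, with a fixed positive bound. Let $\epsilon_{o,r}$ be the sign of the ratio $r$ on $o$, and set
$$R_y=\sum_ov_{o,y}\prod_r\frac{1+\epsilon_{o,r}S(r)}2.$$
Take $q$ to be a constant close to 1, and $N=\lceil K/\log q\rceil$. On the range in (ii), Lemmas 8 and 10(a) make the product as close as we wish to the indicator of $o$. The products are bounded everywhere.

For $e\ge1$ we use a *transfer* step. Given a family $R'$ for an extension, multiply $R'_y$ by $S(r)$ for each ratio $r$ in $m'_y/m_y$, with $q=\exp(K^e)$ and $N=K$. The factor is the same for all $y\in Z'$, so balance is preserved. Then rebalance to $Z$.

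In both uses below, $R'$ is bounded by $\exp(O(K^e))$, and so is the result. Suppose $s_{\mathcal F}(t)\le K^{e+1}$ and $R'$ is $\exp(-O(K^e))$-correct at $t$ for the extension. By Lemma 8, the result is then $\exp(-O(K^e))$-correct at $t$ for the original position.

*Case $e=1$.* For each $\mathcal G\supseteq\mathcal F$ and each orbit $o$ of its cells, choose an extension that passes at a cell of $o$. Transfer its constants $v_{o,y}$ to get $R^{\mathcal G,o}$. On the range in (ii), this family is correct whenever $t$ is near $\mathcal G$ and its chamber is in $o$. Define
$$\omega_{\mathcal G,o}=\Big(1+\sum(\kappa a'/a)^2+\sum_r(1-\epsilon_{o,r}S_0(r))^2\Big)^{-1}.$$
The first sum is over $F$-pairs for $F\in\mathcal G\setminus\mathcal F$. The second is over ratios of $\mathcal G$. Here $h$ is a large constant, and $S_0$ is a fixed instance of $S$ that approximates the sign closely for $|\log|r||\le|\mathcal A|\log h$.

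Let $t$ be near $\mathcal F$. If it is not near $\mathcal G$, or its chamber is not in $o$, then $\omega_{\mathcal G,o}(t)\le1/2$. By Lemma 10(b), some pair has $\omega_{\mathcal G,o}(t)\ge3/4$. Put
$$R=\sum_{\mathcal G,o}\omega_{\mathcal G,o}^{AK}R^{\mathcal G,o}$$
for a large integer constant $A$. One correct term has size at least $(3/4)^{AK}\exp(-O(K))$. The possibly incorrect terms total at most $2^{-AK}\exp(O(K))$. This proves (ii), and (i) follows from $\omega\le1$.

*Case $e\ge2$.* Put $\Lambda=K^{e-1}$. For each $\mathcal G\supseteq\mathcal F$, choose an $(e-2)$-safe extension. Apply induction with $(|\mathcal A|+1)K$ in place of $K$, and transfer. On the range in (ii), the resulting family $R^{\mathcal G}$ is correct whenever
$$t\text{ is near }\mathcal G\quad\text{and}\quad s_{\mathcal G}(t)\le(|\mathcal A|+1)\Lambda. \tag{3}$$
With sums indexed as before, put
$$\omega_{\mathcal G}=\Big(1+\exp(2\Lambda)\sum(a'/a)^2+\exp(-2|\mathcal A|\Lambda)\sum_rr^2\Big)^{-1}.$$

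Let $t$ be near $\mathcal F$. If (3) fails, then $\omega_{\mathcal G}(t)\le\kappa^2\exp(-2\Lambda)$. Lemma 10(b), with $h=\exp(\Lambda)$, gives a chain that satisfies (3) and has $\omega_{\mathcal G}(t)\ge c$. Set $R=\sum_{\mathcal G}\omega_{\mathcal G}^{AK}R^{\mathcal G}$. For large $K$, the weight of that chain exceeds the weight of every possibly incorrect term by a factor of at least $\exp(AK^e)$. A large constant $A$ gives (ii), and again $\omega\le1$ gives (i). □

If the game can be survived until no flats remain, one family works at all scales.

**Lemma 12.** *Suppose at most $n$ flats can be added to the chain of a $2n$-safe position. Write $s=s_{\mathcal F}(t)$. There is a balanced rational family that is bounded by $\exp(C(1+s))$ at all points and is $\exp(-C(1+s))$-correct at all points near $\mathcal F$. Its denominators are positive combinations of even Laurent monomials.*

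*Proof.* We use induction on $n$. For each single flat $F$ that can be added, take a $(2n-2)$-safe extension and its family. Multiply by the actual quotients $m'_y/m_y$. Rebalance with $\delta=(\sum_rr^2)^{-A}$, where $r$ ranges over ratios of $\mathcal F$ and $A$ is a large integer. The resulting family $R^F$ satisfies the required upper bound everywhere. It satisfies the required lower bound near $\mathcal F\cup\{F\}$.

Put $h_F=(\sum_{F\text{-pairs}}(\kappa a'/a)^2)^{-1}$. One of these quotients is a ratio of $\mathcal F$, so $h_F\le\exp(2s)$. Also $h_F\le1$ if $g_F<\kappa$.

Apply Lemma 10(b) with $h=\exp(s/(2|\mathcal A|))$. If $t$ is near $\mathcal F$ and $s$ exceeds a constant $s_0$, some new flat has $g_F\ge h$, and hence $h_F\ge ch^2\ge4h$. Let $R^0$ come from Lemma 11 with $e=0$ and a fixed $K\ge s_0$. Define
$$R=2^NR^0+\sum_Fh_F^NR^F.$$

At a point near $\mathcal F$, the possibly incorrect terms in the sum over $F$ total at most $C\exp(C(1+s))$. If $s\le s_0$, the correct term $2^NR^0$ dominates them for large $N$. If $s>s_0$, one correct term has size at least $(4h)^N\exp(-C(1+s))$. For a large constant $N$, it dominates both those terms and $2^NR^0$. □

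**Lemma 13.** *A conflict has depth $j\le2d$ or $j=\infty$. The least degree of a certificate at scale $M$ is $\Theta(M^{1/j})$.*

*Moreover, for small $\gamma$ there are polynomials $\tilde p_y$ with sum zero such that $\tilde p_y(t)\ge1$ at every $t$ in the unit ball with $\mathrm{mar}(t,y)\ge\gamma$, including points on kernels. They have degree $O(\log^{1/j}(1/\gamma))$ and absolute coefficient sums $\exp(O(\log^{1+1/j}(1/\gamma)))$.*

*Proof.* A chain has at most $d$ flats. If the start is $2d$-safe, apply Lemma 12 and clear denominators. This gives fixed polynomials with sum zero and $p_y(t)\ge c\min_a|a(t)|^C$ on the part of $C_y$ in the unit ball. They are certificates at all scales, so Lemma 9 gives $j=\infty$.

For finite $j$, Lemma 9 gives the lower bound on the degree. For the upper bound, apply Lemma 11 to the start with $e=j-1$. Multiply by a common denominator and by $\prod_{a\in\mathcal A}a^{2AK}$, where $A$ is a large integer constant. The resulting polynomials $p_y$ have degree $O(K)$ and form a certificate at scale $K^j$.

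It remains to handle points on or close to kernels. Fix a unit vector $v$ on no kernel, and put
$$t_i=\tfrac12\Big(t+\frac{i\gamma}{4|\mathcal A|}v\Big),\qquad 0\le i\le|\mathcal A|.$$
If $\mathrm{mar}(t,y)\ge\gamma$, all $t_i$ lie in $C_y$ and in the unit ball, because the margin is 2-Lipschitz. Each form has absolute value below $c\gamma$ at no more than one $t_i$. So at some $t_i$, all forms have absolute value at least $c\gamma$.

For $j=\infty$, this gives $\sum_ip_y(t_i)\ge c\gamma^C$.

For finite $j$, take the least $K$ with $K^j\ge4|\mathcal A|\log(1/(c\gamma))$. One summand is at least $\exp(-AK^{j+1}/2-O(K^j))$. A negative summand requires $t_i\notin T_{K^j}$, and there (iii) gives $|p_y(t_i)|\le\exp(-AK^{j+1}+O(K^j))$. The positive summand dominates.

In both cases, a common rescaling of the polynomials $t\mapsto\sum_ip_y(t_i)$ gives $\tilde p_y$. □

### A.4 From certificates to schemes

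*Proof of Theorem 1.* The range of $j$ is given by Lemma 13.

**Upper bound.** Let $H$ consist of the families $(w_{Y,y})$ with $\sum_{y\in Y}w_{Y,y}=0$ for every conflict $Y$. Put
$$f_{x,y}(w)=\max\Big\{0,\ \max_{Y\ni y}\big(1-\langle w_{Y,y},\Phi(x)\rangle\big)\Big\}.$$
This is convex and 1-Lipschitz. If Algorithm 1 errs, the true label is not plausible, so $f_{x,y}(w)\ge1$. Its update is a subgradient step in $H$.

A monomial of degree $i$ in $Wx$ equals $\langle w,\Phi(x)\rangle$ for some $w$ of norm at most $2^{(i+1)/2}$. Expand the polynomials $\tilde p_y$ of each conflict in this way. We obtain $w_W\in H$ of norm $\exp(O(\log^{1+1/j}(1/\gamma)))$, with zero surrogate on every example of margin at least $\gamma$.

**Lower bound.** Let $Y$ have depth $j$. Put $\beta=\gamma^{1/3}$ and $M=\log(1/\beta)$. By Lemmas 6 and 13, there are measures $\mu_y$ on $C_y\cap T_M$ with equal moments up to a degree $D$ satisfying $D+1=\Theta(M^{1/j})$. For $j=\infty$, take $D=0$.

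Let $n=\lceil\gamma^{-3}\rceil$. Draw $t\sim\mu_y$. Then draw $z\in\{\pm1\}^{d\times n}$ with independent entries, those in row $i$ having mean $\beta t_i$. The Fourier coefficient of this law on a set $J$ is $\beta^{|J|}$ times a moment of $\mu_y$ of degree $|J|$. So the coefficients for two labels differ by at most $2\beta^{D+1}$.

Condition on the event that each row average is within $\gamma$ of $\beta t_i$, and call the resulting law of $z$ $\nu_y$. For small $\gamma$, the event fails with probability at most $2d\exp(-1/(2\gamma))\le\beta^{D+1}$. Hence
$$|\hat\nu_y(J)-\hat\nu_{y'}(J)|\le6\beta^{D+1}\qquad\text{for all }J. \tag{4}$$

For a sign matrix $\xi$, let $x_\xi=\xi/\sqrt{dn}\in\mathbb R^{dn}$. Let $W_\xi$ have the $i$th row of $\xi/\sqrt{dn}$ in the $i$th block of its $i$th row, and zeros elsewhere. Both have norm one.

Write $\odot$ for the entrywise product. The vector $W_{\xi\odot z}x_\xi$ is $1/d$ times the vector of row averages of $z$. On the support of $\nu_y$ it is within $\gamma$ of $\beta t/d$ for some $t\in C_y\cap T_M$. Its margin is therefore at least $2\beta^2/d-2\gamma\ge\gamma$.

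Given any scheme of norm $B$, define
$$\bar w_y(\xi)=\mathbb E_{z\sim\nu_y}\,w_{W_{\xi\odot z}}.$$
Convexity gives $f_{x_\xi,y}(\bar w_y(\xi))=0$. Fix $y_0\in Y$. The prediction $h(\bar w_{y_0}(\xi),x_\xi)$ is wrong for some $y\in Y$. For that $y$, the Lipschitz condition forces $\|\bar w_y(\xi)-\bar w_{y_0}(\xi)\|\ge1$. Averaging over uniform $\xi$, and using Parseval's identity with (4),
$$1\le\sum_{y\in Y}\mathbb E_\xi\|\bar w_y(\xi)-\bar w_{y_0}(\xi)\|^2\le36\,\ell\,\beta^{2D+2}B^2.$$
Thus $\log B\ge(D+1)M-O(1)$, as required. □

## B Proof of Theorem 2

Corollary 3 gives depth 1: take $m=2$, with $\Sigma_1=\{(1,1)\}$ and $\Sigma_2$ its complement. For larger depths we construct regions whose certificate degree can be computed directly.

Consider triples $(U,V,T)$. Here $U,V$ are nonempty finite unions of bounded open polytopes, and $T$ is an open box at positive distance from both. Say the triple has *order $e$* if:

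**(a)** For all large $K$, some polynomial $E$ of degree $O(K)$ and absolute coefficient sum $\exp(O(K^e))$ satisfies
$$E\ge1\text{ on }T,\qquad E\ge-\exp(-K^e)\text{ on }U,\qquad E\le\exp(-K^e)\text{ on }V.$$

**(b)** Every $E$ of degree at most $D$, $D\ge1$, with $\|E\|=1$ is at most $-\exp(-O(D^e))$ somewhere on $U$, or at least $\exp(-O(D^e))$ somewhere on $V$.

*Order 1.* Take $U=V=(0,1/3)$ and $T=(1,2)$. Then $E=t^K$ gives (a), and (R) gives (b).

*Order 2.* Let $U=(0,1)^2$, let $V$ be the other three open quadrants of $(-1,1)^2$, and let $T=(2,3)^2$. With $q=1.1$ and $N=11K$, put
$$E=2(t_1t_2)^{2N+2K}Q(t_1)Q(t_2)\big(S(t_1)+S(t_2)-1\big).$$
By Lemma 8, $E\ge1$ on $T$. On $U\cup V$ its sign is right unless some $|t_i|<\exp(-K)$, in which case $|E|\le O(K^2)\exp(-2K^2)$. This proves (a).

For (b), apply Lemma 7 to the absolute values of the coefficients, with $\Lambda$ a large constant. At the four points $(\pm\exp(-u_1),\pm\exp(-u_2))$, the polynomial has the sign of one of its terms and size at least $\exp(-O(D^2))$. A single term is positive in an even number of quadrants, so one sign is wrong.

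**Lemma 14.** *If $(U,V,T)$ has order $e$, define sets in the variables $(x,t,t')$ by*
$$\begin{aligned}
U'&=\big((0,1)\times U\times T\big)\cup\big((0,1)\times T\times U\big)\cup\big((-1,0)\times T\times V\big),\\
V'&=(-1,0)\times V\times T,\qquad T'=(\tfrac12,1)\times T\times T.
\end{aligned}$$
*Then $(U',V',T')$ has order $e+2$. The cones over $U'$ and $V'$ define a two-label problem of depth $e+1$.*

*Proof.* Take $E$ from (a). With $\eta=\exp(-K^e)$, $q=1/(4\eta)$ and $N=K$, define the polynomial
$$E'=(2x)^{4K}Q(x)\big(E(t)+S(x)E(t')\big).$$
For $q^{-K}\le|x|\le1$, Lemma 8 gives $2\eta\le|S(x)|\le1/(4\eta)$. The last factor is then at least $\eta$ on the first piece of $U'$, at least $3/4$ on the other two, and at most $-\eta$ on $V'$. For $|x|<q^{-K}$, on these sets,
$$|E'|\le\exp(O(K^e))q^{-2K^2}\le\exp(-K^{e+2}).$$
Also $E'\ge1$ on $T'$. This proves (a).

For (b), write a polynomial of norm one and degree at most $D$ as $\sum_nx^nE_n(t,t')$. Apply Lemma 7 to $\|E_n\|$ with $\Lambda=AD^e$. At $|x|=\exp(-u)$, where $u=O(D^{e+1})$, one term $x^nE_n$ dominates. Its norm is at least $\exp(-O(D^{e+2}))$.

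If $n$ is even, use (R) to fix $t'\in T$ with $\|E_n(\cdot,t')\|\ge C^{-D}\|E_n\|$, and apply (b) in $t$. If $n$ is odd, fix $t\in T$ and apply (b) in $t'$. Either way, the dominant term has the wrong sign at a point of $U'\cup V'$, with relative size at least $\exp(-O(D^e))$. The other terms have total relative size at most $C^D\exp(-AD^e)$. For large $A$ they are negligible, which proves (b).

These estimates persist if $|x|$ changes by a factor of at most two and $(t,t')$ moves by $\exp(-CD^e)$. Since the regions are polyhedral, the sign is wrong on a ball of radius $\exp(-O(D^{e+1}))$ inside $U'$ or $V'$.

Finally, $U'$ and $V'$ are disjoint. Take the hyperplanes that bound the cones over their polytopes, with normals $n_i$. Use the chambers of these hyperplanes as predictions. Represent a chamber with signs $\sigma_i$ by a common multiple of $\sum_i\sigma_in_i$. The best-scoring prediction at a generic point is then its own chamber. Let the two labels accept the chambers in the two cones.

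Homogenizing $E'$ gives a certificate $(E',-E')$ of degree $O(K)$ at scale $cK^{e+1}$. Conversely, the cone over the ball found above meets $T_M$ for some $M=O(D^{e+1})$. So there is no certificate of degree $D$ at that scale. By Lemma 13, the depth is $e+1$. □

Starting from orders 1 and 2, Lemma 14 produces every order $e\ge1$, and hence every depth $j\ge2$. □

## C Details of Results in Section 3

Suppose two labels of a conflict are separated, on their chambers, by the sign of a fixed polynomial. Their regions then cannot carry measures with equal moments of that degree. By Lemmas 6 and 13, the conflict has depth $\infty$.

*Proof of Corollary 3.* A separating parity gives such a polynomial, namely $\prod_{i\in S}t_i$.

Conversely, take a complete chain of coordinate subspaces, starting at $\{0\}$, and a cell in the positive orthant. The group consists of all coordinate sign changes. If an extension of the start passes at this cell, all $v_y$ are nonzero, so two labels in $Z$ have opposite signs. Their common $\chi_y$ is a separating parity. Without such a pair, the start is not 1-safe. □

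*Proof of Corollary 4.* A product of forms with the stated property gives depth $\infty$.

Conversely, suppose the start is 1-safe. Take a kernel $H$ and a flat $F\subset H$ of codimension two. By (1), each label occurs an even number of times in each four-cell orbit of this chain. Thus the label changes across $H$ on one side of $F$ exactly when it does on the other side.

Any two facets of chambers in $H$ are connected by such crossings. So the label changes either across all of $H$ or across none of it. Up to sign, the product of one form for each kernel of the first kind gives the label. □

*Proof of Corollary 5.* In part 1, $C_y=\{t:t_a>t_b\text{ whenever }y_a>y_b\}$ is convex. The regions of a conflict therefore cannot carry measures with a common mean, and Lemma 6 gives certificates of degree one.

In part 2, two distinct labels disagree on the betweenness, or on the cyclic orientation, of some triple. They are separated by $(t_a-t_b)(t_b-t_c)$ or by $(t_a-t_b)(t_b-t_c)(t_c-t_a)$, respectively.

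In part 3, take the conflict $\{1,2\},\{1,3\},\{2,3\}$ and the chain $\{t_1=t_2=t_3\}\subset\{t_1=t_2\}$. Choose a cell in which items $1,2,3$ come first, in that order. The four cells of its orbit have top items $1,2,3,3$.

Each of the labels $\{1,3\}$ and $\{2,3\}$ accepts three of these cells. So (1) forces its $\chi_y$ to be trivial and $v_y>0$. The label $\{1,2\}$ accepts the chosen cell, so its $v_y$ is also positive. No nonempty sum of these numbers vanishes, and the start is not 1-safe. □
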